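\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\title{The price of bounded production rates\\ in stochastic production planning with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-regime production planning problem of Canepa, Covei and Pirvu, in which a cost paid at time $t$ in regime $j$ has weight $e^{-\alpha_jt}$. Suppose that $0<\alpha_1<\alpha_2$ and that the holding cost of regime 1 is not identically zero. Then no bounded production rate is optimal. The least loss among all rates bounded by $K$ is asymptotic to a positive constant times $K^{-\gamma}$, where $\gamma>1$ is determined by a principal Dirichlet eigenvalue. We identify the constant and the optimal production, which grows like $e^{(\alpha_2-\alpha_1)t/2}$ in regime 2. For every such pair of discount rates we also construct one-good examples in which all bounded stationary feedbacks miss the optimal cost by a factor exponential in the storage capacity.
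\end{abstract}

\section{Introduction}

Our aim is to determine how close to optimal a bounded production rate can be when the discount rate depends on the economic regime. Production planning for a diffusive inventory with quadratic costs is treated in \cite{BSVD}, and business cycles enter the model in \cite{CLP}.

Canepa, Covei and Pirvu \cite{CCP} consider $N$ goods, a two-state Markov chain $\epsilon$, the discount factor $e^{-\alpha_{\epsilon(t)}t}$, and a factory which stops when its inventory leaves a ball. They solve an elliptic system, and their Theorem 2 asserts that the resulting feedback, which is bounded and stationary, is optimal. The same functional and assertion appear in \cite{C25}. The recent paper \cite{C26}, set in the whole space, works instead with the factor $\exp(-\int_0^t\alpha_{\epsilon(s)}ds)$. Its Remark 3.1 points out that the earlier factor is not time-homogeneous and does not lead to a stationary system. The remark leaves open what the optimal production is, and how much is lost by policies of the kind found in \cite{CCP}.

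The closest general theory is that of Feinberg and Shwartz \cite{FS} on discrete-time decision processes with several discount factors. They show that stationary policies need not be nearly optimal, and that finite models have an optimal policy which is stationary from some time on. Regime dependent discounting in continuous time, with the rate frozen at the date of evaluation, is studied in \cite{PZ}.

We solve the problem as it is posed in \cite{CCP} and prove a sharp lower bound for all bounded controls. Let $V$ be the optimal cost, and $V^K$ the optimal cost among adapted production rates of size at most $K$. If $\alpha_1=\alpha_2$, the feedback of \cite{CCP} is optimal and $V^K=V$ for large $K$. If $\alpha_1<\alpha_2$ and the holding cost of regime 1 is not identically zero, our main result (Theorem \ref{main}) is that, from every interior initial state,
\[
V^K-V\sim c\,K^{-\gamma}\quad(K\to\infty),\qquad
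\gamma=1+\frac{2(\alpha_1+a_1+\lambda)}{\alpha_2-\alpha_1},\qquad c>0 .
\]
Here $a_1$ is the rate of leaving regime 1, and $\lambda$ is the principal Dirichlet eigenvalue of an optimally controlled diffusion without switching. The constant $c$ is expressed through two eikonal distances and the survival asymptotics of the optimal inventory. In contrast with the finite models of \cite{FS}, the optimal policy never becomes stationary (Theorem \ref{growth}). Finally, for any fixed unequal discount rates, bounded stationary feedbacks do not guarantee any constant multiple of the optimal cost (Theorem \ref{stat}). These results concern the verification theorem of \cite{CCP}. They do not affect the solvability of its elliptic system.

Section \ref{model} describes the model and the objective. Section \ref{method} contains the theorems and their proofs.

\section{Formulation of the model}\label{model}

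Let $w$ be an $N$-dimensional Brownian motion. Let $\epsilon$ be an independent Markov chain on $\{1,2\}$ which jumps from $j$ to $j'=3-j$ at rate $a_j>0$. A production rate is an $\mathbb R^N$-valued process $p$, progressively measurable for the filtration of $(w,\epsilon)$, with locally square integrable paths. The inventory, net of demand, satisfies
\[
dy_t=p_t\,dt+\sigma_{\epsilon(t)}\,dw_t,\qquad y_0=x\in B,\quad \epsilon(0)=i,
\]
where $\sigma_1,\sigma_2\ne0$ and $B=\{|x|<R\}$. Production ends at the exit time $\tau$ of $y$ from $B$. A \emph{bounded stationary feedback} is a rate $p_t=b(y_t,\epsilon(t))$ with $b$ bounded and Borel.

The holding costs $f_1,f_2:\overline B\to[0,\infty)$ are continuous, and locally Lipschitz in $B$. This includes the convex costs of \cite{CCP}. We label the regimes so that $0<\alpha_1\le\alpha_2$, and write
\[
\nu_j=\frac{\sigma_j^2}{2},\qquad \delta=\alpha_2-\alpha_1,\qquad \beta=\alpha_1+a_1,\qquad h=h(t)=e^{-\delta t/2},\qquad \rho(x)=R-|x| .
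\]

\subsection{The Objective}

The planner commits at time $0$ to a production rate, whose cost is
\[
J(x,i;p)=E\int_0^\tau e^{-\alpha_{\epsilon(t)}t}\big(|p_t|^2+f_{\epsilon(t)}(y_t)\big)\,dt .
\]
For $K\in(0,\infty]$ let $V^K(x,i)=\inf\{J(x,i;p):|p|\le K\}$, and let $V=V^\infty$. Our objective is the asymptotic behaviour of $V^K-V$.

The feedback of \cite{CCP} is $p^*(x,j)=-\frac12\nabla z_j(x)$, where
\begin{equation}\label{ell}
-\nu_j\Delta z_j+\tfrac14|\nabla z_j|^2+\alpha_jz_j+a_j(z_j-z_{j'})=f_j\ \text{ in }B,\qquad z_j=0\ \text{ on }\partial B .
\end{equation}
It is bounded, because $e^{-z_j/(4\nu_j)}$ has a bounded Laplacian and constant boundary values.

\section{The Methodology}\label{method}

We keep calendar time as a variable. Put $\omega_1=1$ and $\omega_2=h^2$, so that $e^{-\alpha_jt}=e^{-\alpha_1t}\omega_j(t)$. Define
\[
H^K(\omega,\xi)=\sup_{|p|\le K}\{-p\cdot\xi-\omega|p|^2\},\qquad\text{so that}\qquad H^\infty(\omega,\xi)=\frac{|\xi|^2}{4\omega}.
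\]
The Hamilton--Jacobi--Bellman system on $[0,\infty)\times B$ is
\begin{equation}\label{hjb}
-\partial_tv_j-\nu_j\Delta v_j+H^K(\omega_j,\nabla v_j)+\alpha_1v_j+a_j(v_j-v_{j'})=\omega_jf_j,
\qquad v_j=0\ \text{ on }\partial B .
\end{equation}
We look for solutions in the class $\mathcal X$ of bounded functions which lie in $W^{2,1}_q((0,\bar t)\times B)$ for all finite $\bar t$ and $q$. These functions and their gradients are H\"older continuous on each $[0,\bar t]\times\overline B$.

We use the maximum principle and the $W^{2,1}_q$ and Schauder estimates for linear equations \cite{GT,Li}, and record two consequences. First, comparison holds in $\mathcal X$ for \eqref{hjb}, and for either equation when the other unknown is given. Indeed, a subsolution minus a supersolution satisfies a linear cooperative inequality with coefficients bounded on $[0,\bar t]$. If it is nonpositive on $\partial B$, it is at most $Ce^{-\alpha_1(\bar t-t)}$, and we let $\bar t\to\infty$.

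Second, suppose that $U\in\mathcal X$ vanishes on $\partial B$ and that $-\partial_tU-\nu_1\Delta U+b\cdot\nabla U+\beta U=F$, with $b$ and $F$ bounded. Then
\begin{equation}\label{lin}
\|U(t)\|_{C^1(\overline B)}\le C\sup_{r\ge t}e^{-\beta(r-t)/2}\|F(r)\|_\infty ,
\end{equation}
where $C$ depends on $b$ only through $\|b\|_\infty$. To see this, call the supremum $M$. The maximum principle gives $|U(r)|\le 2\beta^{-1}Me^{\beta(r-t)/2}$ for $r\ge t$, and the local $W^{2,1}_q$ estimate on $[t,t+1]$ gives \eqref{lin}.

Below, $C$, $c$ and the constants in $O(\cdot)$ do not depend on $t$, $x$ or $K$.

\begin{theorem}\label{exist}
For each $K\in(0,\infty]$ the system \eqref{hjb} has a unique solution $(v_1^K,v_2^K)\in\mathcal X^2$. It is of class $C^{1,2}$ on $[0,\infty)\times B$, and $0\le v_j^K\le M_0:=\alpha_1^{-1}\max_l\|f_l\|_\infty$.
\end{theorem}

\subparagraph{Proof} We first solve one equation and then couple the two.

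\textbf{Step 1.} Let $F\ge0$ be bounded and continuous, put $c_j=\alpha_1+a_j$, and consider
\begin{equation}\label{scalar}
-\partial_tU-\nu_j\Delta U+H^K(\omega_j,\nabla U)+c_jU=F,\qquad U=0\ \text{ on }\partial B .
\end{equation}
The constants $0$ and $\|F\|_\infty/c_j$ are a subsolution and a supersolution. We solve first on $[0,\bar t]$ with $U(\bar t)=0$. For $K<\infty$ the nonlinearity is globally Lipschitz, so linear theory and a contraction argument give a solution. For $K=\infty$ we use the logarithmic substitution of \cite{CCP}, now depending on time. The function $\psi=e^{-U/(4\nu_j\omega_j)}$ must satisfy
\[
\partial_t\psi+\nu_j\Delta\psi=\psi\Big[\frac{F}{4\nu_j\omega_j}+\Big(c_j-\frac{\omega_j'}{\omega_j}\Big)\ln\psi\Big].
\]
Monotone iteration between the transforms of the two constants solves this equation.

In both cases $0\le U\le\|F\|_\infty/c_j$, and the $W^{2,1}_q$ estimates on a fixed time interval do not depend on $\bar t$. Letting $\bar t\to\infty$ gives a solution of \eqref{scalar} in $\mathcal X$. When $j=1$ and $K=\infty$, the estimates for $\psi$ are the same on every strip $[t,t+1]$. In that case $\|\nabla U\|_\infty$ is therefore bounded in terms of $\|F\|_\infty$ and the data.

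\textbf{Step 2.} Given a continuous pair $(v_1,v_2)$ with values in $[0,M_0]$, solve \eqref{scalar} with $F=\omega_jf_j+a_jv_{j'}$ for $j=1,2$. By comparison, this map preserves the range $[0,M_0]$ and contracts the supremum norm by the factor $\max_ja_j/c_j<1$. Its fixed point solves \eqref{hjb}. Comparison gives uniqueness, and the interior Schauder estimates give the regularity. \qed

\subsection{Verification}

Write $v_j=v_j^\infty$ and
\[
p^\circ_j(t,x)=-\frac{\nabla v_j(t,x)}{2\omega_j(t)} .
\]

\begin{theorem}\label{verif}
We have $V^K(x,i)=v_i^K(0,x)$, and the feedback $p^\circ$ attains $V$. If $\alpha_1=\alpha_2$, then $p^\circ=p^*$. If $\alpha_1<\alpha_2$ and $(f_1,f_2)\not\equiv(0,0)$, then no bounded stationary feedback is optimal from any initial state in $B\times\{1,2\}$.
\end{theorem}

\subparagraph{Proof} Step 1 identifies the value, and Step 2 treats stationary feedbacks.

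\textbf{Step 1.} Fix $s\ge0$ and a rate with $|p|\le K$. By It\^o's formula for switching diffusions \cite{YZ}, the process
\[
e^{-\alpha_1t}v^K_{\epsilon(t)}(s+t,y_t)+\int_0^te^{-\alpha_1r}\omega_{\epsilon(r)}(s+r)\big(|p_r|^2+f_{\epsilon(r)}(y_r)\big)dr
\]
has, before $\tau$ and in regime $j$, the drift
\[
e^{-\alpha_1t}\big[\omega_j|p_t|^2+p_t\cdot\nabla v_j^K+H^K(\omega_j,\nabla v^K_j)\big]\ge0 .
\]
The drift vanishes when $p$ is the projection of $-\nabla v_j^K/(2\omega_j)$ on $\{|p|\le K\}$. This feedback is locally Lipschitz in $x\in B$ and bounded on bounded time intervals, so it is admissible. Since $v^K$ is bounded and vanishes on $\partial B$, localization and monotone convergence yield
\begin{equation}\label{rep}
v_i^K(s,x)=\min_{|p|\le K}E\int_0^\tau e^{-\alpha_1t}\omega_{\epsilon(t)}(s+t)\big(|p_t|^2+f_{\epsilon(t)}(y_t)\big)dt .
\end{equation}
For $K=\infty$ and $s=0$ the same computation gives
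\begin{equation}\label{square}
J(x,i;p)=V(x,i)+E\int_0^\tau e^{-\alpha_{\epsilon(t)}t}\,|p_t-p^\circ_{\epsilon(t)}(t,y_t)|^2dt .
\end{equation}

\textbf{Step 2.} If $\delta=0$, then $v$ is independent of time by \eqref{rep}, so it is the solution of \eqref{ell}.

Now let $\delta>0$. For a control bounded on $[0,t]$ with $t>0$, the law of $y_t$ on $\{\epsilon(t)=j,\ t<\tau\}$ is equivalent to Lebesgue measure on $B$. This follows from Girsanov's theorem and the positivity of the Dirichlet heat kernel. If a bounded stationary feedback is optimal, \eqref{square} therefore forces $p^\circ$ to be independent of $t$. Thus $v_1=U_1(x)$ and $v_2=h^2U_2(x)$. In the first equation of \eqref{hjb} only the term $a_1h^2U_2$ depends on time, so $U_2=0$. The second equation becomes $a_2U_1+h^2f_2=0$, whence $U_1=f_2=0$. The first then gives $f_1=0$. \qed

\medskip
The discrepancy with Theorem 2 of \cite{CCP} comes from the jumps of the discount factor. Switching contributes $a_j(e^{-\alpha_{j'}t}z_{j'}-e^{-\alpha_jt}z_j)$ to the drift of $e^{-\alpha_{\epsilon(t)}t}z_{\epsilon(t)}(y_t)$, whereas \eqref{ell} accounts for $a_je^{-\alpha_jt}(z_{j'}-z_j)$.

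\subsection{The optimal production at large times}

From now on $\alpha_1<\alpha_2$ and $f_1\not\equiv0$. Let $u$ solve \eqref{scalar} with $j=1$, $K=\infty$ and $F=f_1$. By uniqueness it is independent of time:
\[
-\nu_1\Delta u+\tfrac14|\nabla u|^2+\beta u=f_1\ \text{ in }B,\qquad u=0\ \text{ on }\partial B .
\]
This is the value for a planner who pays nothing after the first departure from regime 1. The strong maximum principle and Hopf's lemma give $c\rho\le u\le C\rho$. Put $g=a_2u$.

For $n\in C(\overline B)$ positive in $B$, define the weighted distance to the boundary
\[
d[n](x)=\inf\Big\{\int_\ell n\,ds:\ \ell\text{ is a path in }\overline B\text{ from }x\text{ to }\partial B\Big\}.
\]
It is Lipschitz, positive in $B$, and satisfies $|\nabla d[n]|=n$ almost everywhere. We need the following standard vanishing viscosity statement.

\medskip\noindent\textbf{(E)} \emph{Let $\mathcal H_k\to\mathcal H$ locally uniformly, where $\mathcal H(\xi)$ is a continuous, strictly increasing function of $|\xi|$ which equals $g(x)$ at $|\xi|=n(x)$. Let $U_k\in C^2(B)$ satisfy $0\le U_k\le C\rho$, and suppose that $-\eta_k\Delta U_k+\mathcal H_k(\nabla U_k)\to g$ uniformly, with $0<\eta_k\to0$. Then $U_k\to d[n]$ uniformly.}

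\medskip\noindent
Indeed, the half-relaxed limits \cite{BP} vanish on $\partial B$ and are a viscosity subsolution and supersolution of $|\nabla U|=n$. The subsolution is Lipschitz with slope at most $n$, so it lies below $d[n]$. The supersolution lies above $\theta d[n]$ for each $\theta\in(0,1)$, because mollifications of $\theta d[n]$ are strict classical subsolutions on compact subsets of $B$; compare \cite{Is}.

\begin{theorem}\label{growth}
Let $\alpha_1<\alpha_2$ and $f_1\not\equiv0$. Then
\[
|p_1^\circ+\tfrac12\nabla u|\le Ce^{-\delta t/2},\qquad |p_2^\circ|\le Ce^{\delta t/2}.
\]
As $t\to\infty$, $e^{-\delta t/2}p_2^\circ(t,\cdot)$ converges in $L^2(B)$ to $-\nabla d[\sqrt g]$, a field of length $\sqrt{a_2u}>0$ almost everywhere.
\end{theorem}

\subparagraph{Proof} Step 1 gives estimates uniform in $K$, which reduce the second equation to an elliptic one at each fixed time. Step 2 bounds its gradient, and Step 3 finds the limit.

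\textbf{Step 1.} For a unit vector $e$ let $\bar v=C_1(h+1/K)(R-e\cdot x)$. The choice $p=e/(h+1/K)$ shows that $H^K(h^2,\nabla\bar v)\ge C_1-1$. Also $\bar v\ge0$, $\partial_t\bar v\le0$ and $\Delta\bar v=0$. With $C_1=1+a_2M_0+\|f_2\|_\infty$, the function $\bar v$ is thus a supersolution of the equation for $v_2^K$. Minimizing over $e$ gives
\begin{equation}\label{v2}
0\le v_2^K\le C_1(h+1/K)\rho .
\end{equation}

The solution of \eqref{scalar} with $j=1$, Hamiltonian $H^\infty$ and $F=f_1+a_1v_2^K$ has gradient at most $2K_0$, for some $K_0\ge1$ independent of $K$. For $K\ge K_0$ it also solves the equation with $H^K$, so it equals $v_1^K$. Assume $K\ge K_0$ from now on. The difference $U^K=v_1^K-u$ solves a linear equation with the bounded drift $\frac14(\nabla v_1^K+\nabla u)$ and the source $a_1v_2^K$. By comparison, \eqref{lin} and \eqref{v2},
\begin{equation}\label{v1}
U^K\ge0,\qquad \|U^K(t)\|_{C^1(\overline B)}\le C(h+1/K).
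\end{equation}
For $K=\infty$ this is the estimate on $p_1^\circ$.

Since $e^{-\delta r}\omega_j(t)\le\omega_j(t+r)\le\omega_j(t)$ for $r\ge0$, formula \eqref{rep} gives $0\le-\partial_tv_j^K\le\delta v_j^K$. Together with \eqref{v2} and \eqref{v1}, this turns the second equation into
\begin{equation}\label{frozen}
-\nu_2\Delta v_2^K+H^K(h^2,\nabla v_2^K)=g+O(h+1/K).
\end{equation}

\textbf{Step 2.} Fix $t$ and put $\psi=e^{-v_2/(4\nu_2h^2)}$. By \eqref{frozen}, $|\Delta\psi|\le Ch^{-2}\psi$. If $\rho(x)\ge h$, Harnack's inequality and the interior gradient estimate on the ball $B_h(x)$ give $|\nabla\psi(x)|\le C\psi(x)/h$.

If $r=\rho(x)<h$, then \eqref{v2} gives $\psi\ge c$ and $0\le1-\psi\le Cr/h$ on $B_r(x)$. The gradient estimate for Poisson's equation yields $|\nabla\psi(x)|\le C(1/h+r/h^2)\le C\psi(x)/h$. In both cases $|\nabla v_2|\le Ch$, that is, $|p_2^\circ|\le C/h$.

\textbf{Step 3.} The function $\tilde v=v_2/h$ satisfies $0\le\tilde v\le C\rho$ and
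\[
-\nu_2h\Delta\tilde v+\tfrac14|\nabla\tilde v|^2=g+O(h).
\]
By (E),
\begin{equation}\label{agmon}
v_2(t,\cdot)/h(t)\to2d[\sqrt g]\quad\text{uniformly as }t\to\infty .
\end{equation}
The gradients $\nabla\tilde v$ are bounded, so they converge weakly. Testing the equation against $\phi\in C_c^\infty(B)$ gives $\int\phi|\nabla\tilde v|^2\to4\int\phi g=\int\phi\,|2\nabla d[\sqrt g]|^2$. Hence they converge in $L^2(B)$. Finally, $hp_2^\circ=-\frac12\nabla\tilde v$. \qed

\subsection{The price of a bound on production}

The operator
\[
L=-\nu_1\Delta+\tfrac12\nabla u\cdot\nabla
\]
with Dirichlet conditions is self-adjoint for $\langle\phi,\psi\rangle=\int_B\phi\psi\,e^{-u/\sigma_1^2}dx$. Let $\lambda>0$ be its principal eigenvalue, and $\varphi>0$ the eigenfunction with $\langle\varphi,\varphi\rangle=1$. Then $\varphi\in C^2(\overline B)$ and $c\rho\le\varphi\le C\rho$. Put
\[
\mu=a_1+\lambda,\qquad \Lambda=\alpha_1+\mu,\qquad \gamma=1+2\Lambda/\delta ,
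\]
and for $\kappa>0$ put
\[
n_\kappa=2\kappa\sqrt g+(\sqrt g-\kappa)_+^2,\qquad S_\kappa=d[n_\kappa]-2\kappa\,d[\sqrt g]\ge0 .
\]
We write $E^\circ$ for expectation under $p^\circ$, started from $(x,i)$ at time $0$.

\begin{theorem}\label{main}
Let $\alpha_1<\alpha_2$ and $f_1\not\equiv0$. For every $x\in B$ and $i\in\{1,2\}$,
\[
\lim_{K\to\infty}K^\gamma\big(V^K(x,i)-V(x,i)\big)=m(x,i)\,c_* ,
\]
where the two factors
\[
m(x,i)=\lim_{t\to\infty}e^{\mu t}E^\circ[\varphi(y_t);\ \epsilon(t)=1,\ t<\tau],\qquad
c_*=\frac{2a_1}{\delta}\int_0^\infty\kappa^{\gamma-2}\langle S_\kappa,\varphi\rangle\,d\kappa
\]
exist, and are finite and strictly positive.
\end{theorem}

The exponent has the following meaning. The bound starts to bind near the time $T=\frac2\delta\ln K$, when it causes a loss of order $1/K$. Discounting and survival up to that time contribute the factor $e^{-\Lambda T}=K^{1-\gamma}$.

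\subparagraph{Proof} Step 1 finds the survival asymptotics of the optimal inventory, a time-inhomogeneous counterpart of the classical ones for killed diffusions (see \cite{Pi}). Step 2 computes the loss near time $T$. Steps 3 and 4 carry it back to time $0$, from above and from below. We use the notation
\[
\mathcal D_j=\partial_t+\nu_j\Delta+p_j^\circ\cdot\nabla-a_j,\qquad (\mathcal A\Phi)_j=\mathcal D_j\Phi_j+a_j\Phi_{j'} .
\]
Thus $\mathcal A$ is the space-time generator of the optimal process, and $\mathcal D_1$ is that of the process killed on leaving regime 1.

\textbf{Step 1.} Define
\[
m_j(t)=e^{\mu t}E^\circ[\varphi(y_t);\ \epsilon(t)=j,\ t<\tau],\qquad
\mathcal E(t_0,t)=\{\epsilon=1\text{ on }[t_0,t],\ t<\tau\}.
\]
Let $\chi$ solve $(L-\lambda+\delta/2)\chi=1$ with zero boundary values. This operator has principal eigenvalue $\delta/2>0$, so $\chi\in C^2(\overline B)$ exists and $0\le\chi\le C\varphi$. For $A>0$ put $\Phi^\pm=e^{\mu t}(\varphi\pm Ah\chi)$. Then $(\partial_t-L-a_1)\Phi^\pm=\mp Ahe^{\mu t}$. Since $p_1^\circ=-\frac12\nabla u+O(h)$,
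\begin{equation}\label{phi}
\mathcal D_1\Phi^\pm=he^{\mu t}\big[\mp A+O(1+Ah)\big],
\end{equation}
with a constant independent of $A$. The second equation of \eqref{hjb} gives
\[
\mathcal D_2v_2=\alpha_1v_2-\frac{|\nabla v_2|^2}{4h^2}-a_2v_1-h^2f_2\le\alpha_1v_2-a_2u .
\]
Choose $D$ with $Da_2u\ge(a_2+2)\varphi$, and set $\Phi=(\Phi^+,De^{\mu t}v_2)$. As $v_2\le Ch\varphi$, we obtain
\[
(\mathcal A\Phi)_1\le he^{\mu t}\big[-A+C(1+D+Ah)\big],\qquad
(\mathcal A\Phi)_2\le e^{\mu t}\varphi\big[-2+C(D+A)h\big].
\]
Now choose $A$ large, and then $t_1$ large. For $t\ge t_1$ we have $(\mathcal A\Phi)_1\le0$ and $(\mathcal A\Phi)_2\le-e^{\mu t}\varphi$, and \eqref{phi} gives $\mathcal D_1\Phi^-\ge0$.

All these functions vanish on $\partial B$. Dynkin's formula for $\Phi$ shows that
\begin{equation}\label{mbound}
\sup_tm_1(t)<\infty,\qquad \int_0^\infty m_2(t)\,dt<\infty .
\end{equation}
Dynkin's formula for $\Phi^-$, with killing at the first switch after $t_0$, shows that for $t\ge t_0\ge t_1$,
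\begin{equation}\label{noswitch}
m_1(t)\ge e^{\mu t}E^\circ[\varphi(y_t);\mathcal E(t_0,t)]\ge\big(1-Ch(t_0)\big)m_1(t_0).
\end{equation}
Hence $\liminf m_1\ge\limsup m_1$, and $m=m(x,i)$ exists. It is positive by \eqref{noswitch}, since $m_1(t_0)>0$ for $t_0>0$ by the Girsanov argument in Theorem \ref{verif}.

\textbf{Step 2.} Let $G_j=v_j^K-v_j\ge0$. Write $t=T+s$ and $\kappa=\kappa(s)=e^{-\delta s/2}$, so that $Kh(t)=\kappa$. Since $H^K(h^2,\xi/K)=H^1(\kappa^2,\xi)$, the function $\hat v=Kv_2^K(T+s,\cdot)$ satisfies, by \eqref{v2} and \eqref{frozen},
\[
0\le\hat v\le C(1+\kappa)\rho,\qquad -\frac{\nu_2}{K}\Delta\hat v+H^1(\kappa^2,\nabla\hat v)=g+O\Big(\frac{1+\kappa}{K}\Big).
\]
The Hamiltonian $H^1(\kappa^2,\xi)$ equals $|\xi|^2/(4\kappa^2)$ for $|\xi|\le2\kappa^2$, and $|\xi|-\kappa^2$ otherwise. It takes the value $g$ exactly at $|\xi|=n_\kappa$. We apply (E) along sequences with $K\to\infty$ and $s$ convergent, and use \eqref{agmon} for $Kv_2=\kappa v_2/h$. This gives
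\begin{equation}\label{G2}
KG_2(T+s,\cdot)\to S_{\kappa(s)},\qquad 0\le KG_2(T+s,\cdot)\le C(1+\kappa(s))\varphi .
\end{equation}
The convergence is uniform in $x$ and locally uniform in $s$. In particular $S_\kappa(x)$ is jointly continuous.

We have $S_\kappa=0$ for $\kappa^2\ge\max g$, and $g\le n_\kappa\le g+\kappa^2$. Thus $S$ is bounded, and $S_\kappa\ge d[g]-2\kappa\,d[\sqrt g]$. As $\gamma>1$, it follows that $0<c_*<\infty$.

Let
\[
\Gamma(s)=a_1\int_s^\infty e^{-(r-s)(L+\beta)}S_{\kappa(r)}\,dr
\]
be the bounded solution of $(-\partial_s+L+\beta)\Gamma=a_1S_{\kappa(s)}$ vanishing on $\partial B$. The functions $U^K$ of \eqref{v1} satisfy
\[
(-\partial_t+L+\beta)U^K=a_1v_2^K-\tfrac14|\nabla U^K|^2 ,
\]
and $G_1=U^K-U^\infty$. Therefore
\[
(-\partial_s+L+\beta)\big(KG_1(T+s)-\Gamma(s)\big)=a_1\big(KG_2(T+s)-S_{\kappa(s)}\big)+O\Big(\frac{(1+\kappa(s))^2}{K}\Big).
\]
The right side tends to zero locally uniformly in $s$. On each half-line $[s,\infty)$ it is bounded uniformly in $K$. By \eqref{lin}, $KG_1(T+s)\to\Gamma(s)$ in $C^1(\overline B)$, locally uniformly in $s$.

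Take $s_0$ with $\kappa(s_0)^2\ge\max g$. For $s\le s_0$ we have $\Gamma(s)=e^{-(s_0-s)(L+\beta)}\Gamma(s_0)$ and
\[
e^{-\Lambda s}\langle\Gamma(s),\varphi\rangle=a_1\int_{\mathbb R}e^{-\Lambda r}\langle S_{\kappa(r)},\varphi\rangle\,dr=c_* .
\]
The spectral gap of $L$ gives $e^{-\Lambda s}\Gamma(s)\to c_*\varphi$ in $L^2$ as $s\to-\infty$. Since $e^{-L}$ maps $L^2$ boundedly into $C^1(\overline B)$, the convergence holds in $C^1(\overline B)$. Moreover, $|\phi|\le C\|\phi\|_{C^1}\,\varphi$ whenever $\phi$ vanishes on $\partial B$.

Fix $\eta\in(0,c_*)$. We have shown that, for every sufficiently negative $s_1$, all sufficiently large $K$ satisfy
\begin{equation}\label{G1}
(c_*-\eta)\varphi\le Ke^{-\Lambda s}G_1(T+s,\cdot)\le(c_*+\eta)\varphi,\qquad s\in[s_1-1,s_1].
\end{equation}
By Theorem \ref{growth}, $|p^\circ|\le CK/\kappa(s_1)$ on $[0,T+s_1]$. We fix $s_1$ so negative that also $|p^\circ|\le K$ there.

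\textbf{Step 3.} Subtracting the systems for $v^K$ and $v$ gives
\begin{equation}\label{AG}
(\mathcal AG)_j-\alpha_1G_j=H^K(\omega_j,\nabla v_j^K)-H^\infty(\omega_j,\nabla v_j)+p_j^\circ\cdot\nabla G_j .
\end{equation}
On $[0,T+s_1]$ the vector $p_j^\circ$ is allowed in the supremum defining $H^K$, so the right side is nonnegative. Let $t=T+s$ with $s\in[s_1-1,s_1]$. Dynkin's formula, \eqref{G2} and \eqref{G1} give
\[
G_i(0,x)\le e^{-\alpha_1t}E^\circ[G_{\epsilon(t)}(t,y_t);\ t<\tau]\le K^{-\gamma}\big[(c_*+\eta)m_1(t)+C(s_1)m_2(t)\big],
\]
because $K^{-1}e^{\Lambda(s-t)}=K^{-\gamma}$. Average over $s\in[s_1-1,s_1]$ and let $K\to\infty$. The term with $m_2$ disappears by \eqref{mbound}. Letting $\eta\to0$, we find $\limsup K^\gamma G_i(0,x)\le mc_*$.

\textbf{Step 4.} For the lower bound we must allow the constrained planner to deviate from $p^\circ$ long before the bound binds. Since $H^K\le H^\infty$, identity \eqref{AG} gives, at all times,
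\[
(\mathcal AG)_j\le\alpha_1G_j+\frac{|\nabla G_j|^2}{4\omega_j}.
\]
Fix $t_0\ge t_1$, and put $\theta=4\min\{\nu_1,\nu_2h(t_0)^2\}$ and $\Psi(r)=\theta(1-e^{-r/\theta})$. This function is concave, and $\Psi''=-\Psi'/\theta$. Whenever $\theta\le4\nu_j\omega_j(t)$,
\[
(\mathcal A\Psi(G))_j\le\Psi'(G_j)\Big[(\mathcal AG)_j-\frac{\nu_j}{\theta}|\nabla G_j|^2\Big]\le\alpha_1G_j\Psi'(G_j)\le\alpha_1\Psi(G_j).
\]
This applies to both regimes on $[0,t_0]$, and to regime 1 at all times. As $\Psi(G_2)\ge0$, we also have $\mathcal D_1\Psi(G_1)\le\alpha_1\Psi(G_1)$ at all times.

Let $t=T+s_1$, which exceeds $t_0$ for large $K$. Apply Dynkin's formula with $\mathcal A$ on $[0,t_0]$, discard the event $\epsilon(t_0)=2$, and apply it with $\mathcal D_1$ on $[t_0,t]$. The result is
\[
G_i(0,x)\ge\Psi(G_i(0,x))\ge e^{-\alpha_1t}E^\circ\big[\Psi(G_1(t,y_t));\ \mathcal E(t_0,t)\big].
\]
By \eqref{G1}, $G_1(t,\cdot)$ tends to zero uniformly as $K\to\infty$, so $\Psi(G_1)\ge(1-o(1))G_1$ at time $t$. Now \eqref{G1} and \eqref{noswitch} yield
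\[
\liminf_{K\to\infty}K^\gamma G_i(0,x)\ge(c_*-\eta)\big(1-Ch(t_0)\big)m_1(t_0).
\]
Let $t_0\to\infty$ and $\eta\to0$. Since $G_i(0,x)=V^K(x,i)-V(x,i)$, the theorem follows. \qed

\medskip
Consequently, the smallest bound which permits a loss of at most $\eta$ is asymptotic to $(mc_*/\eta)^{1/\gamma}$ as $\eta\to0$. The exponent does not depend on $\sigma_2$, $a_2$ or $f_2$. Since $\lambda$ does not depend on $\alpha_2$, every $\gamma\in(1,\infty)$ occurs as $\alpha_2$ ranges over $(\alpha_1,\infty)$.

\subsection{An example for stationary feedbacks}

The policies which attain $V^K$ may use calendar time. Our last result shows that without it the relative loss can be arbitrarily large, however high the bound on production. In the example the two regimes share their volatility and their holding cost, and the hypotheses of \cite{CCP} hold.

\begin{theorem}\label{stat}
Let $0<\alpha_1<\alpha_2$, $N=1$ and $\sigma_1=\sigma_2=\sqrt2$. There are $a_1,a_2,c,\vartheta>0$ with the following property. For each $R\ge4$ there is a smooth, even, convex cost $f_1=f_2=f$, with $0\le f(x)\le x^2$ on $[-R,R]$, such that every bounded stationary feedback $p$ satisfies
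\[
J(0,2;p)\ge c\,e^{\vartheta R}\,V(0,2)>0 .
\]
\end{theorem}

\subparagraph{Proof} Put $k=\sqrt{(\alpha_1+\alpha_2)/2}$, $a_1=4k^2+1$ and $k_j=\sqrt{\alpha_j+a_2}$. By strict concavity of the square root we can choose $a_2>0$ so small that $\vartheta=k-(k_1+k_2)/2>0$. Set
\[
\zeta=e^{-(k_2+\vartheta)R},\qquad f(x)=\zeta^2\sinh^2(kx).
\]
Then $\zeta^2e^{2kR}=e^{-(k_2-k_1)R}\le1$, so $f(x)\le f(R)x^2/R^2\le x^2$. In this proof constants do not depend on $R$ or on the feedback. Step 1 bounds $V$ from above. Steps 2 and 3 show that a stationary feedback pays at least $ce^{-k_2R}$, either for production or for storage.

\textbf{Step 1.} Let $A=2\sqrt{a_2+1}/k$ and
\[
\bar v_2=A\zeta h(t)\cosh(kx)+2k^2\zeta^2/\alpha_1,\qquad \bar v_1=\bar v_2+f .
\]
The operator $-\partial_t-\partial_x^2+\alpha_1$ annihilates $h\cosh(kx)$, and $f''=2k^2\zeta^2+4k^2f$. Insert $\bar v$ in \eqref{hjb} with $K=\infty$. The left side is at least $(\alpha_1+1)f$ for $j=1$, and equals $2k^2\zeta^2+f$ for $j=2$. Hence $\bar v$ is a supersolution, and
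\begin{equation}\label{up}
V(0,2)\le C\zeta=Ce^{-(k_2+\vartheta)R}.
\end{equation}
The value is positive by the strong maximum principle, since $v_1\ge u>0$.

\textbf{Step 2.} Let $b(x)$ be the feedback in regime 2. Let $dX=b(X)dt+\sqrt2\,dw$, with exit time $\tau_X$ from $(-R,R)$. Define
\[
U(x)=E_x\int_0^{\tau_X}e^{-k_2^2t}b(X_t)^2dt,\qquad Y(x)=E_x\int_0^{\tau_X}e^{-k_1^2t}g(X_t)\,dt .
\]
The first switching time is exponential with rate $a_2$ and independent of $X$. The expected production cost before it is $U(0)$. If the switch occurs at time $t<\tau_X$, the remaining expected cost is at least $e^{-\alpha_1t}v_1(t,X_t)\ge e^{-\alpha_1t}u(X_t)$. Therefore
\[
J(0,2;p)\ge U(0)+Y(0).
\]
Both functions are nonnegative, belong to $W^{2,\infty}(-R,R)$ and vanish at $\pm R$. They solve
\[
-U''-bU'+k_2^2U=b^2,\qquad -Y''-bY'+k_1^2Y=g .
\]

Let $\eta>0$ be a small constant. If $U(0)\ge\eta e^{-k_2R}$, the theorem follows from \eqref{up}. Assume the contrary, and put $W=2(1-e^{-U/2})\le U$. From $(b+U')^2\ge0$ and $Ue^{-U/2}\le W$ we get
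\[
-W''+k_2^2W\ge\tfrac12e^{-U/2}b^2\ge0 .
\]
For $x\ge0$, comparison on $(-R,x)$ gives
\[
W(0)\ge W(x)\frac{\sinh(k_2R)}{\sinh(k_2(R+x))}\ge cW(x)e^{-k_2R},
\]
and likewise for $x\le0$. For small $\eta$ it follows that $W\le1$, that is, $e^{-U/2}\ge\frac12$ everywhere. The Green function of $-\partial_x^2+k_2^2$ now gives
\[
\eta e^{-k_2R}\ge W(0)\ge\frac14\int_{-R}^R\frac{\sinh(k_2(R-|x|))}{2k_2\cosh(k_2R)}\,b^2dx\ge c\int_{|x|\le R-1}e^{-k_2|x|}b^2dx .
\]
By the Cauchy--Schwarz inequality, for small enough $\eta$,
\begin{equation}\label{L1}
\int_{|x|\le R-1}|b|\,dx\le C\sqrt\eta\le1 .
\end{equation}

\textbf{Step 3.} Since $g$ is even, we may reflect the feedback and assume $Y'(0)\le0$. We work on $[0,R-1]$, where $Q(x)=\exp\int_0^xb$ takes values in $[e^{-1},e]$.

Let $\psi''+b\psi'=k_1^2\psi$ with $\psi(0)=1$ and $\psi'(0)=0$. Then $(Q\psi')'=k_1^2Q\psi$, so $\psi\ge1$. The quantity $\mathcal N=\psi'^2+k_1^2\psi^2$ satisfies $\mathcal N'\le2(k_1+|b|)\mathcal N$. By \eqref{L1}, $\psi(x)\le e^{k_1x+1}$. Furthermore,
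\[
\big(Q(Y'\psi-Y\psi')\big)'=-Qg\psi\le0 ,
\]
so $Y/\psi$ is nonincreasing. Thus $0\le Y\le M:=Y(0)e^{k_1R+1}$ on $[0,R-1]$.

Let $I=[R-2,R-1]$ and $g_0=\min_Ig$. We claim that $M\ge cg_0$. This is clear if $2k_1^2M\ge g_0$. Otherwise
\[
-(QY')'=Q(g-k_1^2Y)\ge g_0/(2e)\quad\text{on }I .
\]
Then $|QY'|\ge g_0/(8e)$, with constant sign, on the first or the last quarter of $I$. The oscillation of $Y$ is therefore at least $g_0/(32e^2)$, which proves the claim.

It remains to bound $g_0$. Put $f_0=f(R-3)$, so that $ce^{-(k_2-k_1)R}\le f_0\le1$. For $x_0\in I$ the function
\[
\frac{f_0}{3+\beta}\big(1-(x-x_0)^2\big)
\]
is a subsolution of the equation for $u$ on $(x_0-1,x_0+1)$ and vanishes at the endpoints. Hence $g_0\ge a_2f_0/(3+\beta)$. We conclude that
\[
Y(0)\ge ce^{-k_1R}e^{-(k_2-k_1)R}=ce^{-k_2R}.
\]
Together with \eqref{up}, this proves the theorem. \qed

\end{document}
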